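# WOD SAMPLES AS CONDITIONED NOD SAMPLES, AND A PHASE TRANSITION IN THE DOMINATING COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every widely orthant dependent (WOD) sample of size $n$ with dominating coefficient $g$ has the law of a negatively orthant dependent (NOD) sample, with the same marginals, conditioned on an event of probability at least $1/(10ng)$. Thus every probability bound for NOD samples, for the nearest neighbor density estimator or any other statistic, passes to WOD samples with the factor $10ng$. Let $K(n,g)$ be the best factor in such a representation. For $g=g(n)\ge2$ we prove that $K(n,g)/g\to1$ if and only if $\log g/\sqrt n\to\infty$, and that $K(n,g)$ has the exact order $g\max\{1,n/\log^2g\}$ when $\log g\ge n^{1/3}$. For smaller $g\ge 2$ we determine $\log K(n,g)$ up to constant factors. We also construct a sequence with bounded dominating coefficients that is singular to every NOD sequence with the same marginals. In contrast, a strictly stationary WOD sequence is NOD unless its coefficients grow at least exponentially.

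*Mathematics subject classification (2010):* 60E15, 62G05, 62H05.

*Keywords and phrases:* WOD samples, NOD samples, dominating coefficients, conditioning, nearest neighbor estimator, complete consistency.

## 1. Introduction

Let $X_1,\dots,X_n$ have a common density $f$, and let $r_n(x)$ be the distance from $x$ to the $k_n$-th closest observation. The nearest neighbor estimator of Loftsgaarden and Quesenberry [1] is
$$f_n(x)=\frac{k_n}{2nr_n(x)}.$$
Its consistency theory has been carried from independent samples [2] to negatively associated samples by Yang [3], to WOD samples by Wang and Hu [4], and to $m$-END samples by Wang and Wu [5]. Chen, Tang and Hao [6] allowed the dominating coefficients $g(n)$ to grow as fast as $e^{n^t}$, $0<t<1$. In their theorems the dependence enters only through $\log(ng(n))$. We ask what such coefficients mean, and how much more general a WOD sample is than a negatively dependent one. The dependence notion is due to Wang, Wang and Gao [7].

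DEFINITION 1.1. Let $(X_1,\dots,X_n)$ have law $P$. The *coefficient* $\gamma(P)\in[1,\infty]$ is the least $g$ such that, for all real $x_1,\dots,x_n$,
$$P(X_i>x_i,\ i\le n)\le g\prod_{i=1}^nP(X_i>x_i),\qquad P(X_i\le x_i,\ i\le n)\le g\prod_{i=1}^nP(X_i\le x_i).$$
The law is NOD if $\gamma(P)=1$. A sequence is WOD with dominating coefficients $g(n)<\infty$ if, for each $n$, its first $n$ terms have coefficient at most $g(n)$. It is extended negatively dependent (END) if $g(n)$ can be taken constant, and NOD if $g(n)$ can be taken to be $1$.

For NOD variables see [8, 9], and for END variables see [10]. Many limit theorems have been extended to WOD variables, for example in [11, 12, 13], by repeating a proof for negative dependence while keeping track of $g(n)$. We compare the laws themselves.

DEFINITION 1.2. Let $K(P)$ be the infimum of the numbers $K$ such that $P\le KQ$, as measures, for some NOD law $Q$ with the same one-dimensional marginals as $P$. Put
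$$K(n,g)=\sup\{K(P):\ P\text{ is a law on }\mathbb R^n,\ \gamma(P)\le g\}.$$

The inequality $P\le KQ$ says that $P$ is obtained by conditioning. Indeed, if $Y\sim Q$ and $V$ is an independent uniform variable, then the event $\{KV\le (dP/dQ)(Y)\}$ has probability $1/K$, and given this event $Y$ has law $P$. Clearly $K(P)\ge\gamma(P)$. Two equal Bernoulli$(1/g)$ variables, completed by constants, show that
$$K(n,g)\ge g\qquad(n\ge2,\ g\ge2).\tag{1.1}$$
It is not obvious that $K(n,g)$ is finite, since Definition 1.1 restricts only orthants, whereas Definition 1.2 concerns all Borel sets.

In this work we prove that, for $n\ge2$, $g\ge2$ and $L=\log(ng)$,
$$c\,g\min\Big\{\sqrt{n/L},\ n/L^2\Big\}\le K(n,g)\le10ng,$$
and that $K(n,g)\le g(1+Cn/\log^2g)$ when $g\ge n^2$. Thus the quantity $\log(ng(n))$ of [6] is, up to constant factors, the worst-case logarithmic cost of producing a WOD sample from an NOD one. In the range $g(n)=e^{n^t}$ considered there, a phase transition occurs at $t=1/2$. For $t>1/2$, the dominating coefficient is asymptotically the reciprocal of a conditioning probability, and no additional loss is needed. For $t<1/2$, an additional power of $n$ is unavoidable. Two further theorems compare END and NOD sequences without and with stationarity.

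We know of no earlier result of this kind. The closest in spirit is the theorem of Root and Kon [14] on the interior of the set of negatively associated laws, which expresses qualitatively that strict negative dependence survives a perturbation. Our upper bounds use antithetic variates [15] and Latin hypercube sampling [16], whose negative dependence is well known (see [17]). The truncation in Lemma 2.5 follows the idea of Wyner's soft covering argument [18]. The product expansion in Theorem 3.5 is the one used for Chernoff bounds under negative correlation [19].

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. A *fair bit* is a Bernoulli$(1/2)$ variable.

## 2. Preliminary lemmas

The first lemma is standard. Part (ii) uses the distributional transform [20]; see [21] for the NOD case.

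LEMMA 2.1. *Let $X$ have coefficient at most $g$ and marginal distribution functions $F_i$.*

*(i) If the $h_i$ are bounded, nonnegative, and all nondecreasing or all nonincreasing, then $E\prod h_i(X_i)\le g\prod Eh_i(X_i)$. Subvectors and coordinatewise nondecreasing images of $X$ have coefficient at most $g$.*

*(ii) There is a vector $U$ with uniform marginals on $[0,1]$ and coefficient at most $g$ such that $X_i=F_i^{-1}(U_i)$ a.s.*

*Proof.* By monotone limits, the inequalities of Definition 1.1 extend to open or closed half-lines and to the whole line. Writing $h_i=\int_0^\infty I(h_i>t)\,dt$ gives (i).

For (ii), take independent uniform $V_i$, independent of $X$, and put $U_i=F_i(X_i-)+V_i(F_i(X_i)-F_i(X_i-))$. Then $U_i$ is uniform and $X_i=F_i^{-1}(U_i)$ a.s. Given $X$, the $U_i$ are independent, and $P(U_i>u\mid X)$ is a nondecreasing function of $X_i$. Now apply (i) to these functions and to their complements. □

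The next three lemmas concern laws on $[0,1]^n$, $n\ge2$, with uniform marginals. For such a law $R$ and $u\in[0,1)^n$, put
$$\Pi=\prod_i(1-u_i),\qquad \mu_R(u)=R(U_i>u_i,\ i\le n)/\Pi .$$
Label the coordinates so that $u_1\ge\dots\ge u_n$, and write
$$\sigma=\sum_iu_i,\qquad w=\sum_{i<j}u_iu_j,\qquad \ell=-\sum_{i\ge2}\log(1-u_i).$$

LEMMA 2.2. *If $\gamma(P)\le g$, then*
$$\mu_P\le\min\{g,e^\ell\},\qquad \Pi(\mu_P-1)\le gw.\tag{2.1}$$
*If moreover $w<1/8$ and $\sigma>0$, then*
$$\mu_P-1\le4w/\sigma.\tag{2.2}$$

*Proof.* The orthant has probability at most $1-u_1$, so $\mu_P\le e^\ell$. By Bonferroni's inequality and the lower orthant bound for pairs, its probability is also at most $1-\sigma+gw$. Since $\Pi\ge1-\sigma$, this proves (2.1).

Put $s=\sigma-u_1$. Then $2w=\sigma^2-\sum u_i^2\ge s\sigma\ge s^2$, so $w<1/8$ gives $s<1/2$. As $e^{-\ell}\ge1-s$, we get $\mu_P-1\le s/(1-s)\le2s\le4w/\sigma$. □

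We need two laws that lie strictly below independence on orthants. Both have uniform marginals and are invariant under $U\mapsto(1-U_1,\dots,1-U_n)$.

To define the *antithetic law* $A$, choose $r$ uniformly modulo $n$ and pair distinct indices $i,j$ when $i+j\equiv r$. Each pair receives values $(V,1-V)$ with $V$ uniform, and each unpaired index receives a uniform value, all independently.

LEMMA 2.3. *We have $1-\mu_A\ge\min\{1,8w\}/(9n)$.*

*Proof.* For one pair, the probability of exceeding $(u_i,u_j)$ is
$$(1-u_i-u_j)_+\le(1-u_i)(1-u_j)(1-u_iu_j).$$
Every pair belongs to exactly one of the $n$ matchings $\mathcal M_r$. Hence
$$1-\mu_A\ge\frac1n\sum_r\Big(1-\prod_{\{i,j\}\in\mathcal M_r}(1-u_iu_j)\Big)\ge\frac1n\Big(1-\prod_{i<j}(1-u_iu_j)\Big)\ge\frac{1-e^{-w}}n .$$
Finally, $1-e^{-w}\ge w/(1+w)\ge\min\{1,8w\}/9$. □

The *Latin hypercube law* $B$ is that of $U_i=(\pi(i)-V_i)/n$, where $\pi$ is a uniform permutation of $\{1,\dots,n\}$, the $V_i$ are uniform, and all are independent.

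LEMMA 2.4. *We have $\mu_B\le1$. If $\ell\ge4$, then $\mu_B\le\exp\{-\ell^2/(250n)\}$. If $\sigma\le1/n$, then $\Pi(1-\mu_B)\ge(1-\sigma)w$.*

*Proof.* Put $q_i=1-u_i$, $m_i=\lfloor nq_i+V_i\rfloor$ and $\bar m_i=\lceil nq_i\rceil$. The $m_i$ are independent, $Em_i=nq_i$, and $m_i\le\bar m_i$ a.s. By reflection, the orthant has probability $P(\pi(i)\le m_i,\ i\le n)$. Let $m_{(1)}\le\dots\le m_{(n)}$ be the ordered values, so that $m_{(j)}\le\bar m_j$. Given the $V_i$, this probability is
$$\prod_{j=1}^n\frac{(m_{(j)}-j+1)_+}{n-j+1}.$$
For $j\le m\le n$,
$$\frac{m-j+1}{n-j+1}=\frac mn\Big(1-\frac{(j-1)(n-m)}{m(n-j+1)}\Big)\le\frac mn\exp\Big\{-\frac{j-1}n\Big(\frac nm-1\Big)\Big\}.$$
Put $z_j=n/\bar m_j-1\ge0$ and $\Delta=\sum_j(j-1)z_j$. Taking expectations gives $\mu_B\le e^{-\Delta/n}\le1$.

If $q_2\le1/n$, then $m_{(2)}\le1$ and $\mu_B=0$. Otherwise $nq_j\ge\max\{\bar m_j-1,\bar m_j/2\}$ for $j\ge2$, so
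$$\frac1{q_j}-1\le\frac{2(n-\bar m_j+1)}{\bar m_j}\le3z_j+\frac2n .$$
Since $z_j$ is nonincreasing, $z_j\le2\Delta/(j-1)^2$. Therefore
$$\ell\le2+\int_0^\infty\log(1+6\Delta/t^2)\,dt=2+\pi\sqrt{6\Delta}.$$
For $\ell\ge4$ this gives $\Delta\ge\ell^2/(24\pi^2)\ge\ell^2/250$.

If $\sigma\le1/n$, the events $\{U_i\le u_i\}$ are a.s. disjoint, so $\Pi\mu_B=1-\sigma$. By Bonferroni's inequality, $\Pi\ge1-\sigma+w-\sum_{i<j<k}u_iu_ju_k\ge1-\sigma+(1-\sigma)w$. □

The remaining lemmas serve the lower bounds. We use Hoeffding's inequality [22], which by Lemma 2.1(i) also holds for sums of NOD bits. We also use the following Chernoff bounds. If $\bar\xi$ is the average of $M$ i.i.d. variables with values in $[0,h]$ and mean $v$, and $0<\varepsilon\le1$, then
$$P(\bar\xi\le(1-\varepsilon)v)\le e^{-\varepsilon^2Mv/(2h)},\qquad P(\bar\xi\ge1+\varepsilon)\le e^{-\varepsilon^2M/(3h)}\ \text{ if }v\le1.\tag{2.3}$$

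Let $m=dN$ be sufficiently large, where $d,N$ are integers, $N$ is even, and
$$10^4\log m\le d\le m^{3/5}.\tag{2.4}$$
Put $a=(4/3)^d$, so that $a\ge m^{2000}$. Let $\mathcal Q_m$ be the set of NOD laws of $m$ fair bits. For $x\in\{0,1\}^m$, let $\bar x$ be the vector with all bits reversed. A law $\nu$ of fair bits satisfies
$$\gamma(\nu)=\max_{T\subset\{1,\dots,m\}}2^{|T|}\max\{\nu(x\equiv1\text{ on }T),\ \nu(x\equiv0\text{ on }T)\}.$$

Split the coordinates into groups $G_1,\dots,G_d$ of size $N$. A *block* $b$ is a union of three-element sets $b_j\subset G_j$, $1\le j\le d$. Define
$$Z_b(x)=\prod_{j=1}^d\Big(\frac23\sum_{i\in b_j}x_i\Big).$$
This is an average of $3^d$ functions $2^d\prod_{i\in T}x_i$ with $|T|=d$. Consequently,
$$E_QZ_b(x)\le1,\qquad E_QZ_b(\bar x)\le1\qquad(Q\in\mathcal Q_m).\tag{2.5}$$

LEMMA 2.5. *Choose $M\ge a^{0.9}$ blocks $b^1,\dots,b^M$ independently and uniformly. Let*
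$$W=\{x:\ Z_{b^l}(x)=a\text{ or }Z_{b^l}(\bar x)=a\text{ for some }l\},\qquad\delta=1-e^{-d^2/m}+4/m .$$
*With probability tending to one as $m\to\infty$, uniformly in the parameters,*
$$Q(W)\le2\delta M/a\qquad\text{for all }Q\in\mathcal Q_m.\tag{2.6}$$

*Proof.* Put $y_j=\frac2N\sum_{i\in G_j}x_i-1$ and $Z_b^\circ=Z_bI(Z_b\le a^{0.8})$. For fixed $x$ and a uniform block $b$, the mean of $Z_b(x)$ is $p(x)=\prod_j(1+y_j)$.

When $p(x)>0$, reweight the law of $b$ by $Z_b(x)/p(x)$. The $d$ factors of $Z_b(x)$ remain independent and take the values $2/3,4/3,2$. As $y_j\to0$ and $N\to\infty$, the probabilities of these values for the $j$-th factor tend to $1/4,1/2,1/4$. Under this limit law, the logarithm of the factor has mean $\frac34\log\frac43$. Hence there is an absolute $\varepsilon_0\in(0,1/2)$ such that, for large $m$ and $x$ in
$$\mathcal G=\{x:\max_j|y_j|\le\varepsilon_0\},$$
each logarithm has mean at most $0.76\log\frac43$. By Hoeffding's inequality, the reweighted probability of $Z_b(x)>a^{0.8}$ is then at most
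$$\exp\{-2d(0.04\log\tfrac43)^2/\log^23\}\le e^{-d/10^4}\le1/m .$$
Thus $Z_b^\circ(x)$ has mean at least $(1-1/m)p(x)$ for $x\in\mathcal G$.

Let $Z$ and $Z^\circ$ be the averages of $Z_{b^l}$ and $Z_{b^l}^\circ$ over $l$. We claim that, with probability tending to one,
$$Z^\circ(x)\ge(1-2/m)p(x)-1/m\qquad\text{for all }x\in\mathcal G.\tag{2.7}$$
This is trivial when $p(x)<1/m$. For any other $x\in\mathcal G$, (2.3) with $\varepsilon=1/m$ bounds the failure probability by $\exp\{-a^{0.1}/(4m^3)\}$. A union bound over at most $2^m$ points proves the claim.

Assume (2.7), and put $V=\sum_jy_j^2$. The set $\mathcal G$ is invariant under $x\mapsto\bar x$, and on it
$$\tfrac12(p(x)+p(\bar x))\ge\prod_j(1-y_j^2)^{1/2}\ge e^{-V}.$$
Hence $\frac12(Z^\circ(x)+Z^\circ(\bar x))\ge e^{-V}-3/m$ on $\mathcal G$.

Let $Q\in\mathcal Q_m$. Its coordinates have nonpositive covariances, so $E_QV\le d/N=d^2/m$. Also $Q(\mathcal G^c)\le2de^{-\varepsilon_0^2N/2}\le1/m$, because $N\ge m^{2/5}$. Jensen's inequality now gives
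$$E_Q\tfrac12(Z^\circ(x)+Z^\circ(\bar x))\ge e^{-d^2/m}-4/m=1-\delta .$$
By (2.5), the nonnegative function $\frac12[(Z-Z^\circ)(x)+(Z-Z^\circ)(\bar x)]$ has $Q$-mean at most $\delta$. On $W$ it is at least $a/(2M)$, and (2.6) follows. □

We next define laws carried by $W$. Fix an even integer $D$ with $0\le D\le\sqrt N/10$. Under $\nu_b$ the groups are independent, and the configuration in $G_j$ is uniform among those with $(N-D)/2$ ones, exactly two of which lie in $b_j$. Then $Z_b=a$ holds $\nu_b$-a.s. Put
$$\mu_b^+(T)=2^{|T|}\nu_b(x\equiv1\text{ on }T),\qquad\mu_b^-(T)=2^{|T|}\nu_b(x\equiv0\text{ on }T).$$

LEMMA 2.6. *Let $r_b(T)$ be the number of triples $b_j$ that meet $T$, and let $t=|T\setminus b|$. Then*
$$\mu_b^+(T)\le\Big(\frac43\Big)^{r_b(T)}\exp\Big\{-\frac{Dt}N-\frac{t^2}{2m}\Big\},\qquad\mu_b^-(T)\le\exp\Big\{\frac{d(D+1)^2}{N-3}\Big\}.$$

*Proof.* Both quantities factor over the sets $b_j$ and $G_j\setminus b_j$. According as $|T\cap b_j|=0,1,2,3$, the triple contributes $1,\frac43,\frac43,0$ to $\mu_b^+$ and $1,\frac23,0,0$ to $\mu_b^-$.

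If $T$ has $t_j$ points in $G_j\setminus b_j$, the contributions of this set are zero or, respectively,
$$\prod_{i=0}^{t_j-1}\Big(1-\frac{D+1+i}{N-3-i}\Big),\qquad\prod_{i=0}^{t_j-1}\Big(1+\frac{D+1-i}{N-3-i}\Big),$$
with positive factors. The first product is at most $\exp\{-Dt_j/N-t_j^2/(2N)\}$, and $\sum_jt_j^2\ge t^2/d$. In the second, at most $D+1$ factors exceed one, and each is at most $1+(D+1)/(N-3)$. □

Given blocks $b^1,\dots,b^M$, let $\nu$ be the equal mixture of the laws $\nu_{b^l}$ and their images under $x\mapsto\bar x$. It is a law of fair bits, and
$$\nu(W)=1,\qquad\gamma(\nu)=\max_T\frac1{2M}\sum_{l=1}^M\big(\mu^+_{b^l}(T)+\mu^-_{b^l}(T)\big).\tag{2.8}$$

## 3. Main results and their proofs

We begin with the representation by conditioning. No assumption is made on the marginals.

THEOREM 3.1. *Let $P$ be a law on $\mathbb R^n$, $n\ge2$, with $\gamma(P)\le g<\infty$. There is an NOD law $Q$ with the same marginals such that*
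$$P\le10ng\,Q.\tag{3.1}$$
*If $g\ge n^2$, there is such a $Q$ with*
$$P\le g\Big(1+\frac{Cn}{\log^2g}\Big)Q.\tag{3.2}$$

*Proof.* By Lemma 2.1 we may assume that the marginals are uniform, since both domination and the NOD property are preserved by the maps $F_i^{-1}$. We take
$$Q=\frac{P+\alpha A+\beta B}{1+\alpha+\beta}$$
with $\alpha,\beta\ge0$. This law has uniform marginals, and $P\le(1+\alpha+\beta)Q$. It satisfies the upper orthant inequalities with constant $1$ provided that, for all $u$,
$$\mu_P-1\le\alpha(1-\mu_A)+\beta(1-\mu_B).\tag{3.3}$$
Both terms on the right are nonnegative. The laws $A,B$ are invariant under reflection, and the reflection of $P$ has the same coefficient as $P$. So it suffices to prove (3.3) with weights depending only on $n$ and $g$; the lower orthant inequalities then follow by reflection.

For (3.1), we show that $\mu_P-1\le g\min\{1,8w\}$. This is clear if $w\ge1/8$. If $w<1/8$ and $\sigma\ge1/2$, it follows from (2.2). If $\sigma<1/2$, then $\Pi>1/2$ and it follows from (2.1). By Lemma 2.3, (3.3) holds with $\alpha=9ng$ and $\beta=0$.

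For (3.2), put $\lambda=\log g$. If $\lambda<8$, then (3.1) implies (3.2). Assume $\lambda\ge8$ and take
$$\alpha=9n\sqrt g,\qquad\beta=(g+2\sqrt g)(1+1000n/\lambda^2).$$
There are three cases.

*Case 1: $\ell\ge\lambda/2$.* By Lemma 2.4,
$$1-\mu_B\ge1-e^{-\lambda^2/(1000n)}\ge(1+1000n/\lambda^2)^{-1}.$$
Hence $\beta(1-\mu_B)\ge g\ge\mu_P$.

*Case 2: $\ell<\lambda/2$ and $\sigma\ge g^{-1/2}$.* By (2.1), $\mu_P\le\sqrt g$. When $w<1/8$, (2.2) gives $\mu_P-1\le4w\sqrt g$. Thus $\mu_P-1\le\sqrt g\min\{1,8w\}\le\alpha(1-\mu_A)$.

*Case 3: $\sigma<g^{-1/2}$.* Here $\sigma\le1/n\le1/2$. By (2.1) and Lemma 2.4,
$$\mu_P-1\le\frac g{1-\sigma}(1-\mu_B)\le(g+2\sqrt g)(1-\mu_B).$$

So (3.3) holds. Since $\lambda^2/\sqrt g$ is bounded, $1+\alpha+\beta\le g(1+Cn/\lambda^2)$. □

COROLLARY 3.1. *Let $\{X_n,n\ge1\}$ be WOD with dominating coefficients $g(n)$.*

*(i) For every $n$ and every Borel function $\phi\ge0$ on $\mathbb R^n$,*
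$$E\phi(X_1,\dots,X_n)\le10ng(n)\sup_YE\phi(Y),$$
*where $Y$ ranges over the NOD vectors with the same marginals. In particular, if Borel sets $S_n\subset\mathbb R^n$ have probability at most $(ng(n))^{-3}$ for all these vectors, then $\sum_nP((X_1,\dots,X_n)\in S_n)<\infty$.*

*(ii) There is one NOD sequence $\{Y_n\}$, with the same marginals as $\{X_n\}$, such that for all $n$ and all Borel sets $S\subset\mathbb R^n$,*
$$P((X_1,\dots,X_n)\in S)\le20n^3g(n)\,P((Y_1,\dots,Y_n)\in S).$$

*Proof.* Part (i) follows from (3.1), the case $n=1$ being trivial. For (ii), extend the law given by (3.1) for each $n$ to an NOD sequence by appending independent variables with the required marginals. Mix these laws with weights $1/(n(n+1))$. A mixture of NOD laws with common marginals is NOD. □

REMARK 3.1. Let $x$ be a continuity point of $f$ and let $k_n/n\to0$. For NOD samples, the argument of [6] gives
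$$P(|f_n(x)-f(x)|>\varepsilon)\le c_1e^{-c_2k_n^2/n}$$
for large $n$, where the constants and the required size of $n$ do not depend on the joint law. Corollary 3.1 turns this into complete consistency for WOD samples whenever $k_n^2/(n\log(ng(n)))\to\infty$, which is Theorem 3.1 of [6]. The same step applies to any estimator and any loss, however its NOD bound was obtained. For particular inequalities, a direct proof may give the smaller factor $g(n)$. The next theorem shows that no general transfer can do so.

THEOREM 3.2. *For $n\ge2$, $g\ge2$ and $L=\log(ng)$,*
$$K(n,g)\ge c\,g\min\Big\{\sqrt{n/L},\ n/L^2\Big\}.\tag{3.4}$$
*Moreover, if $n\to\infty$ along a sequence on which $L/\sqrt n\to\theta\in(0,\infty)$, then $\liminf K(n,g)/g>1$.*

*Proof.* By (1.1), we may assume that $n$ is large and $L\le n^{0.55}$. Take $d=\lceil10^4L\rceil$, let $N$ be the largest even integer not exceeding $n/d$, and put $m=dN$. Then $n-2d\le m\le n$ and (2.4) holds. We work with $m$ fair bits. Appending $n-m$ independent fair bits changes neither the coefficient nor the bound (2.6).

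Take $M=\lceil a^{0.9}\rceil\le e^d$ and an even $D\in[\sqrt N/20,\sqrt N/10]$. Put $\rho=a/M\ge a^{0.1}/2$. Call a block $b$ *heavy for $T$* if $r_b(T)>d/20$, and let $J(T)$ be the number of $l$ for which $b^l$ is heavy for $T$.

*Step 1: choice of blocks.* With probability tending to one, the random blocks satisfy
$$|b^l\cap b^{l'}|\le d/40\quad(l\ne l'),\qquad J(T)\le500|T|/d\quad(|T|\le m^{0.9}).\tag{3.5}$$

Two random triples in one group meet with probability at most $9/N$. So the first property fails with probability at most $M^22^d(9/N)^{d/120}$, which tends to zero.

For the second, fix $T$ with $1\le s=|T|\le m^{0.9}$, and put $\kappa=\lceil d/20\rceil$. The events that $b_j$ meets $T$ are independent, and their probabilities sum to at most $3s/N$. Hence a random block is heavy with probability
$$p_T\le\frac{(3s/N)^\kappa}{\kappa!}\le\Big(\frac{60es}m\Big)^\kappa\le(60e\,m^{-0.1})^{d/20}.$$
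For large $m$ this gives $Mp_T\le m^{-d/250}$. Since $P(J(T)\ge j)\le(Mp_T)^j$, we obtain $P(J(T)>500s/d)\le m^{-2s}$. Summing over $T$ proves (3.5).

Fix blocks satisfying both (2.6) and (3.5).

*Step 2: the coefficient of $\nu$.* By Lemma 2.6, $\mu_b^-(T)\le e^{0.011d}\le a^{0.05}$ for all $b$ and $T$. If $|T|>m^{0.9}$, then $|T\setminus b|\ge m^{0.9}/2$, so $\mu_b^+(T)\le a\exp\{-m^{0.8}/8\}\le1$.

Now let $s=|T|\le m^{0.9}$. A block that is not heavy has $\mu_b^+(T)\le a^{0.05}$. If $J(T)\le1$, the heavy blocks contribute at most $\rho$ to the average $M^{-1}\sum_l\mu^+_{b^l}(T)$.

Suppose $J(T)\ge2$, and let $b$ be one of the heavy blocks. Another heavy block contains more than $d/20$ points of $T$, at most $d/40$ of which lie in $b$. Thus $t=|T\setminus b|\ge d/40$, and $s\le t+3d\le121t$. By Lemma 2.6 and (3.5), the heavy blocks contribute at most
$$\rho\,\frac{500s}d\exp\Big\{-\frac{Ds}{121N}\Big\}\le\rho\,\frac{500\cdot121N}{Dd}\le\rho\,\frac{2\cdot10^6\sqrt m}{d^{3/2}}.$$
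Put $H=\max\{1,\ 2\cdot10^6\sqrt m\,d^{-3/2}\}$. Since $2a^{0.05}\le\rho/m$, (2.8) gives
$$\gamma(\nu)\le\tfrac12(\rho H+2a^{0.05})\le\Gamma:=\tfrac12(1+1/m)\rho H.$$

*Step 3: the law $P$.* We have $\Gamma\ge a^{0.1}/4\ge g$, because $a\ge(ng)^{2000}$. Let $P_0$ be the law of independent fair bits, and set
$$\eta=(g-1)/\Gamma,\qquad P=(1-\eta)P_0+\eta\nu.$$
Then $\gamma(P)\le1+\eta\Gamma=g$ and $P(W)\ge\eta$. Every $Q\in\mathcal Q_m$ has $Q(W)\le2\delta/\rho$ by (2.6). Therefore
$$K(n,g)\ge\frac{\eta\rho}{2\delta}=\frac{g-1}{(1+1/m)\,\delta H}.\tag{3.6}$$
As $\delta\le2d^2/m$, $d\asymp L$ and $m\asymp n$, this proves (3.4).

If $L/\sqrt n\to\theta\in(0,\infty)$, then $g\to\infty$, $H=1$ eventually, and $\delta\to1-\exp\{-10^8\theta^2\}<1$. The last assertion follows from (3.6). □

Combining the two bounds gives the phase transition.

THEOREM 3.3. *Let $n\ge2$ and $g=g(n)\ge2$.*

*(i) $K(n,g)/g\to1$ if and only if $\log g/\sqrt n\to\infty$.*

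*(ii) $K(n,g)/g$ is bounded if and only if $\liminf\log g/\sqrt n>0$.*

*(iii) If $\log g\ge n^{1/3}$, then $K(n,g)\asymp g\max\{1,\ n/\log^2g\}$.*

*(iv) In all cases, $\log K(n,g)\asymp\log(ng)$.*

*Proof.* The sufficiency in (i) and (ii) follows from (1.1) and (3.2), since $g\ge n^2$ eventually; (3.1) covers the finitely many other $n$. For necessity, pass to a subsequence on which $L/\sqrt n\to\theta<\infty$. If $\theta=0$, then (3.4) gives $K(n,g)/g\to\infty$. If $\theta>0$, Theorem 3.2 gives $\liminf K(n,g)/g>1$. This proves (i) and (ii).

Under the hypothesis of (iii), $\log g\le L\le4\log g$ and $n/L^2\le\sqrt{n/L}$. The lower bound follows from (1.1) and (3.4). The upper bound follows from (3.2) for large $n$, and from (3.1) for bounded $n$.

The upper bound in (iv) follows from (3.1). For the lower bound, use (1.1) if $g\ge n$. If $g<n$, use $K(n,g)\ge\max\{2,c\sqrt{n/\log n}\}$. □

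REMARK 3.2. For $g(n)=e^{n^t}$, we obtain $K(n,g(n))\asymp n^{1-2t}g(n)$ when $1/3\le t\le1/2$, and $K(n,g(n))/g(n)\to1$ when $t>1/2$. We have not determined the exact order of $K(n,g)$ throughout the range $\log g<n^{1/3}$. For example, our bounds for $K(n,2)$ are $c\sqrt{n/\log n}$ and $20n$.

The factor involving $n$ in Corollary 3.1 prevents a direct transfer of almost sure statements. Such a transfer is in fact false, even for coefficients arbitrarily close to one.

THEOREM 3.4. *For every $\varepsilon>0$ there are an END sequence $X$ of fair bits, with $g(n)\equiv1+\varepsilon$, and a tail event $S\subset\{0,1\}^{\mathbb N}$ such that $P(X\in S)=1$, whereas $P(Y\in S)=0$ for every NOD sequence $Y$ of fair bits.*

*Proof.* Let $N$ be large and even, $d=\lceil2\cdot10^4\log N\rceil$ and $m=dN$, so that (2.4) holds. This time take $D=0$ and $M=\lceil am^{2/3}\rceil$. By Lemma 2.5, with probability tending to one,
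$$\sup_{Q\in\mathcal Q_m}Q(W)\le8d^2m^{-1/3}\le m^{-1/4}.\tag{3.7}$$

Put $\zeta=m^{-1/20}$. Lemma 2.6 gives $\mu_b^-(T)\le e^{d/(N-3)}\le1+\zeta$ for all $T$. If $|T|>m^{0.55}$, it also gives $\mu_b^+(T)\le a\exp\{-m^{0.1}/8\}\le1$, because $\log a=O(\log m)$.

Consider the other sets $T$. The average of $\nu_b$ over a uniform block has independent groups, each uniform on the configurations with $N/2$ ones. Since $2(N/2-i)/(N-i)\le1$, the variable $\mu_b^+(T)\in[0,a]$ has mean at most one. By (2.3), the probability that $M^{-1}\sum_l\mu^+_{b^l}(T)>1+\zeta$ for some $|T|\le m^{0.55}$ is at most
$$(m+1)^{m^{0.55}}\exp\{-m^{2/3-1/10}/3\}\longrightarrow0.$$
In view of (2.8), some choice of blocks satisfies (3.7), $\nu(W)=1$ and $\gamma(\nu)\le1+m^{-1/20}$.

Choose such dimensions $m_r$ growing so fast that $\prod_r(1+m_r^{-1/20})\le1+\varepsilon$. Then also $\sum_rm_r^{-1/4}<\infty$. Let $X$ be the concatenation of independent vectors with the corresponding laws $\nu$. Coefficients multiply under independent concatenation, so $X$ has $g(n)\equiv1+\varepsilon$.

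Let $S$ be the event that the $r$-th segment belongs to the corresponding set $W$ for infinitely many $r$. Then $X\in S$ a.s. For any NOD sequence of fair bits, $S$ has probability zero by (3.7) and the Borel–Cantelli lemma. □

REMARK 3.3. The examples in Theorems 3.2 and 3.4 can be given any common continuous distribution function $F$, and hence any prescribed density. Replace each bit $\xi_i$ by $X_i=F^{-1}((\xi_i+V_i)/2)$, with independent uniform $V_i$. By Lemma 2.1 the coefficient does not increase. The nondecreasing map $x\mapsto I(F(x)>1/2)$ recovers the bits, and it sends NOD samples with marginal $F$ to NOD fair bits.

Our last result shows that the situation is quite different under stationarity.

THEOREM 3.5. *Let $\{X_n,n\ge1\}$ be strictly stationary and WOD with dominating coefficients $g(n)$. Then either the sequence is NOD, or $\liminf_nn^{-1}\log g(n)>0$. In particular, every strictly stationary END sequence is NOD.*

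*Proof.* Suppose the sequence is not NOD. Then for some $m$ there is an upper or lower orthant $O\subset\mathbb R^m$ whose probability $p$ exceeds the product $q$ of its marginal probabilities. Let $r=\lfloor n/m\rfloor$, and for $j\le r$ let $I_j$ indicate that $(X_{(j-1)m+1},\dots,X_{jm})\in O$.

By stationarity, $EI_j=p$. Any product of distinct $I_j$ is the indicator of an orthant of the same type, so $E\prod_{j\in J}I_j\le g(n)q^{|J|}$. For $t>0$, Jensen's inequality and expansion of the product give
$$(1+t)^{pr}\le E(1+t)^{\sum_jI_j}=\sum_{J\subset\{1,\dots,r\}}t^{|J|}E\prod_{j\in J}I_j\le g(n)(1+tq)^r .$$
Hence
$$\log g(n)\ge\lfloor n/m\rfloor\,\{p\log(1+t)-\log(1+tq)\}.$$
The expression in braces is positive for small $t$, because $p>q$. □

REMARK 3.4. The conditions $k_n/n\to0$ and $k_n^2/(n\log(ng(n)))\to\infty$ of [6] force $\log g(n)=o(n)$. Stationarity is not assumed there, but by Theorem 3.5 a strictly stationary sample satisfying these conditions is already NOD. The dichotomy is sharp. An equal mixture of i.i.d. Bernoulli sequences with parameters $(1\pm\varepsilon)/2$, $0<\varepsilon<1$, is stationary, is not NOD, and admits $g(n)=(1+\varepsilon)^n$.
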